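# Online Nonconvex Bilevel Optimization with Every Bregman Divergence at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman methods for online bilevel optimization (OBO) need a divergence that fits the outer objective, but that objective is defined implicitly and changes over time. We show that the divergence need not be known. We give a randomized universal online bilevel optimizer (UOBO) that uses, on average, fewer than three noisy two-point evaluations of the outer objective per round and no hypergradients. For Lipschitz objectives in dimension $d$ with variation budget $V\ge1$, its expected local regret is $\widetilde O((dV)^{1/3}T^{2/3})$ with respect to every fixed sequence of Bregman divergences for which the descent lemma holds. These divergences may be nonsmooth, arbitrarily ill-conditioned and different in every round. For strongly convex divergences the rate is $\widetilde O(\sqrt{dTV})$. With this feedback, both rates are minimax optimal up to logarithms, even among algorithms that are told the divergence. With exact gradients, we show that not knowing the divergence raises the optimal regret from $O(V)$ to order $\sqrt{TV}$, and that deterministic algorithms incur linear regret. As a special case, polynomially many function values give a point that is approximately critical, in expectation, for every difference-of-convex decomposition of a Lipschitz function.

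## 1 Introduction

Online bilevel optimization models hyperparameter tuning and meta-learning on data streams [22, 28]. In round $t\in[1,T]$, a learner commits to $\lambda_t\in\mathcal X\subset\mathbb R^d$ and then receives information about

$$
\min_{\lambda\in\mathcal X}\ F_t(\lambda)+h(\lambda),\qquad F_t(\lambda):=\mathbb E_\epsilon\big[f_t(\lambda,\widehat\beta_t(\lambda),\epsilon)\big],\qquad \widehat\beta_t(\lambda):=\arg\min_\beta g_t(\lambda,\beta).\tag{1}
$$

The inner objective $g_t$ is strongly convex in $\beta$, the regularizer $h$ is convex, and $F_t$ is in general nonconvex.

Bohne, Rosenberg, Kazantsev and Polak [6] brought Bregman divergences to this problem with their algorithms OBBO and SOBBO. They allow a different distance generating function in each round, with the aim of adapting to the geometry of the problem, and they ask for lower bounds. Jia, Wang and Chen [16] have since found optimal rates for deterministic problems in the Euclidean geometry.

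These results leave three issues open: (i) the guarantee of a Bregman method refers only to the divergence it was given; (ii) no way is known to obtain the guarantee of a good divergence without first finding it; and (iii) it is not known how much knowledge of the divergence is worth. The obstacle is the size of the search space. A quadratic divergence has $O(d^2)$ parameters, whereas a general one is specified by an arbitrary convex function, here a new one in every round.

Our main contribution is an algorithm, UOBO, whose regret is small for all valid divergences simultaneously (Theorem 5.3). It never estimates a divergence. In each round it takes one step of a known Markov chain, the proximal sampler. The new ingredient is an inequality showing that any distribution which this chain barely changes is nearly stationary in every Bregman geometry (Lemmas 5.1 and 5.2). We then prove three lower bounds. With noisy two-point feedback, knowing the divergence is worth at most logarithmic factors in the worst case (Theorem 5.5). With exact derivatives it is worth a polynomial factor in $T$, and UOBO has the optimal dependence on $T$ and $V$ for strongly convex divergences (Theorem 5.6). Finally, randomization is necessary (Theorem 5.7).

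## 2 Related Work

Local regret for nonconvex losses is due to Hazan, Singh and Zhang [14]; see [13] for a recent version without windows. For convex losses with noisy gradients, Besbes, Gur and Zeevi [3] proved the dynamic regret rate $V^{1/3}T^{2/3}$. Adaptation to an unknown geometry has been studied mainly for quadratic geometries, through adaptive gradient methods [7, 29] and preconditioner search [20]. Methods based on relative smoothness [2, 10, 24] allow general divergences but take the divergence as input. The same holds for difference-of-convex (DC) algorithms [30], which are Bregman methods [11]. For general Lipschitz functions, Goldstein stationary points can be found efficiently [31], while points near approximately stationary points cannot [19]. We know of no earlier guarantee for all Bregman divergences, or all DC decompositions, from access to the objective alone.

Our algorithm is assembled from known sampling tools. The proximal sampler is due to Lee, Shen and Tian [21]. Its implementation from stochastic function differences follows Gopi, Lee and Liu [12] (see also [9]), with the Poisson estimator of [4]. Entropy dissipation was used as a notion of stationarity in [1, 23], and random walks were used for convex online learning in [26]. Lemma 5.1 extends a bound of Kalai and Vempala [18] for convex problems. Its injectivity argument is modeled on McCann's displacement interpolation [25].

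In OBO, the algorithms of [6, 22, 28] bound window-averaged regret. Nazari et al. [27] remove the window with single-loop first- and zeroth-order methods, at the cost of further variation terms. Jia and Chen [15] give Hessian-free methods. All of these guarantees require a smooth outer objective and concern a geometry supplied to the algorithm.

## 3 Preliminaries

### 3.1 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive absolute constants. Let $F_t(\lambda,\epsilon):=f_t(\lambda,\widehat\beta_t(\lambda),\epsilon)$ and $\Psi_t:=F_t+h$.

**Assumption A.** The set $\mathcal X$ is compact and convex, with nonempty interior and diameter at most $S$. The known convex function $h$ and all functions $F_t(\cdot,\epsilon)$ are $G$-Lipschitz on $\mathcal X$.

Suppose that $f_t(\cdot,\cdot,\epsilon)$ is $\ell_{f,0}$-Lipschitz, $\nabla g_t$ is $\ell_{g,1}$-Lipschitz, and $g_t$ is $\mu_g$-strongly convex in $\beta$. Then $F_t(\cdot,\epsilon)$ is $\ell_{f,0}(1+\kappa_g)$-Lipschitz, where $\kappa_g=\ell_{g,1}/\mu_g$. This remains true if $\beta$ is constrained to a fixed closed convex set. We assume no smoothness of $f_t$ and nothing about the Hessian of $g_t$.

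**Assumption B.** The objectives are fixed before the game, and $\sum_{t<T}\sup_{\mathcal X}|F_{t+1}-F_t|\le V$.

**Assumption C.** A *query* at $(x,z)\in\mathcal X^2$ in round $t$ draws a fresh $\epsilon$. It returns estimates $\widehat F(x)$ and $\widehat F(z)$ of $F_t(x,\epsilon)$ and $F_t(z,\epsilon)$, each with expected absolute error at most $\delta$. Given the earlier rounds, queries at the same pair are i.i.d.

A query is implemented by solving the inner problem at $x$ and $z$. With exact inner gradients this takes $O(\kappa_g\log(2+\ell_{f,0}D_0/\delta))$ gradient steps, where $D_0$ bounds the distance from the starting point to the solution. Drift of the inner solution thus affects only this logarithm. With noisy inner gradients the cost is polynomial in $1/\delta$.

### 3.2 Bregman Proximal Gradient

We absorb the step size into the distance generating function and call the result a kernel. For $\rho\ge0$, a function $\phi:\operatorname{int}\mathcal X\to\mathbb R$ is a **$\rho$-kernel for $F$** if

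$$
\phi-\tfrac\rho2\|\cdot\|^2\quad\text{and}\quad\phi-F\quad\text{are convex.}
$$

Let $\mathcal D_\phi(y,x):=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. The second condition is the descent lemma

$$
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\mathcal D_\phi(y,x).
$$

The Bregman proximal gradient step from $x$ maximizes

$$
\ell_x(y):=\langle\nabla F(x),x-y\rangle+h(x)-h(y)-\mathcal D_\phi(y,x).
$$

It decreases $\Psi=F+h$ by at least the **Bregman gap**

$$
\Gamma_{F,\phi}(x):=\sup_{y\in\operatorname{int}\mathcal X}\ell_x(y).\tag{2}
$$

Up to scaling, this is the forward-backward stationarity measure of [10]. It is defined wherever $\phi$ and $F$ are differentiable, hence almost everywhere. This suffices, because the iterates of UOBO have densities and all functions in our lower bounds are smooth.

Since $\ell_x(x)=0$ and $\ell_x(y)\le2G\|y-x\|-\frac\rho2\|y-x\|^2$, we have

$$
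0\le\Gamma_{F,\phi}\le M:=\min\{2GS,\ 2G^2/\rho\},\tag{3}
$$

with the convention $1/0=\infty$. Particular kernels give familiar measures.

| Objective | Kernel | Gap |
|---|---|---|
| convex | $F$ | $\Psi(x)-\min\Psi$ |
| concave | $0$ | Frank–Wolfe gap |
| $L$-smooth | $\frac L2\Vert\cdot\Vert^2$ | proximal gradient decrease |
| $L$-weakly convex | $F+L\Vert\cdot\Vert^2$ | $\Psi$ minus its Moreau envelope |
| DC, $F=\phi-\psi$ | $\phi$ | decrease guaranteed by a DC step |

### 3.3 Bilevel Local Regret

Let $\boldsymbol\phi=(\phi_1,\dots,\phi_T)$, where $\phi_t$ is a $\rho$-kernel for $F_t$. We define

$$
\operatorname{Reg}_T(\boldsymbol\phi):=\mathbb E\sum_{t=1}^T\Gamma_{F_t,\phi_t}(\lambda_t).\tag{4}
$$

The kernels may depend on the whole sequence of objectives, including future ones. They may not depend on the learner's random choices or the sample noise.

This regret controls that of [6] with window length one. Suppose $\phi_t=\omega_t/\alpha$, where $\omega_t$ is a continuously differentiable, $\rho_0$-strongly convex distance generating function. Let $\lambda^+$ be the proximal step and $\mathcal G_{\mathcal X}=(\lambda-\lambda^+)/\alpha$ the generalized gradient. Strong concavity of $\ell_\lambda$ gives $\Gamma\ge\frac{\alpha\rho_0}2\|\mathcal G_{\mathcal X}\|^2$, so

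$$
\mathbb E\,BLR_1(T)\le\frac2{\alpha\rho_0}\operatorname{Reg}_T(\boldsymbol\phi).
$$

The step sizes of [6] make $\omega_t/\alpha$ a kernel. For convex losses and $\phi_t=F_t$, (4) is the dynamic regret.

Our benchmark is the learner who is given $\phi_t$ and $\nabla F_t$ and takes the Bregman proximal gradient step. Telescoping its decreases bounds its regret by

$$
W:=2GS+2V.\tag{5}
$$

## 4 Universal Online Bilevel Optimizer (UOBO)

The algorithm has one tuning parameter, a temperature $\tau>0$. Set

$$
\bar G:=G\sqrt{32\log(4T)},\qquad s:=\tau/\bar G,\qquad\delta:=\tau/(16T^2).
$$

For $y\in\mathbb R^d$, define a strongly log-concave density on $\mathcal X$ by

$$
q_y(x)\ \propto\ \exp\Big(-\frac{h(x)}\tau-\frac{\|x-y\|^2}{2s^2}\Big).
$$

Sampling from $q_y$ takes the place of the proximal operator of $h$, and we likewise treat it as a primitive. It needs no queries. For a box and a separable $h$, it consists of $d$ one-dimensional draws.

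> **Algorithm 1: UOBO**
>
> **Initialize** $\lambda_1$ uniformly in $\mathcal X$.
>
> **For** $t=1,\dots,T$:
> 1. Play $\lambda_t$ and draw $y_t\sim N(\lambda_t,s^2I)$.
> 2. Draw $x,z\sim q_{y_t}$ and $J\sim\operatorname{Poisson}(1)$ independently.
> 3. For $j=1,\dots,J$, query $(x,z)$ and let $U_j$ be $(\widehat F(x)-\widehat F(z))/\tau$ clipped to $[-\frac12,\frac12]$.
> 4. With probability $\prod_{j\le J}(\frac12-U_j)$, set $\lambda_{t+1}=x$. Otherwise return to step 2.

The following lemma identifies the distribution produced by steps 2–4.

**Lemma 4.1.** *Whatever the answers to its queries, UOBO makes at most $e<3$ queries per round in expectation. Under Assumptions A and C, given $y_t$ and the past, the law of $\lambda_{t+1}$ is within total variation distance $T^{-2}$ of the density proportional to $e^{-F_t/\tau}q_{y_t}$.*

## 5 Bilevel Local Regret Minimization

### 5.1 UOBO Regret

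We first consider one round and drop the index $t$. Let $\pi\propto e^{-\Psi/\tau}$ be the Gibbs distribution on $\mathcal X$. The next lemma is the central step.

**Lemma 5.1.** *Suppose Assumption A. Let $\phi$ be any $\rho$-kernel for $F$, and put $\Gamma=\Gamma_{F,\phi}$ and $R:=\min\{S,2\sqrt{\Gamma/\rho}\}$, with $R:=S$ if $\rho=0$. Then every $k\in C^1(\mathbb R^d)$ satisfies*

$$
\int k^2\,\Gamma\,d\pi\ \le\ \tau d\int k^2\,d\pi+2\tau\int|k|\,\|\nabla k\|\,R\,d\pi.\tag{6}
$$

No regularity constant of $\phi$ appears. To see why, move every point a fraction $\theta$ of the way along its Bregman step. This lowers $\Psi$ by at least $\theta\Gamma$. For any kernel, no two points collide and volume shrinks by at most the factor $(1-\theta)^d$. A large gap would therefore create more Gibbs mass than exists.

Next, define the free energy of a density $\mu$ on $\mathcal X$ by

$$
\mathcal F(\mu):=\int\Psi\,d\mu+\tau\int\mu\log\mu .
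$$

The *exact step* draws $\lambda\sim\mu$, then $y\sim N(\lambda,s^2I)$, and then a point from the density proportional to $e^{-F/\tau}q_y$.

**Lemma 5.2.** *Suppose Assumption A. Let $\mu$ be a bounded density, let $\mu'$ be the result of the exact step, and let $\Delta:=\mathcal F(\mu)-\mathcal F(\mu')$. Then $\mu'$ is bounded, $\Delta\ge0$, and every $\rho$-kernel $\phi$ for $F$ satisfies*

$$
\int\Gamma_{F,\phi}\,d\mu\ \le\ 4\tau d+\min\Big\{6\bar GS\sqrt{\Delta/\tau},\ \frac{33\bar G^2\Delta}{\rho\tau}\Big\}.
$$

The right side involves the kernel only through $\rho$, and the decreases $\Delta$ telescope over time. Changing the kernel between rounds therefore costs nothing.

**Theorem 5.3.** *Suppose Assumptions A–C. For every $\tau>0$, every $\rho\ge0$ and every sequence $\boldsymbol\phi$ of $\rho$-kernels, UOBO satisfies*

$$
\operatorname{Reg}_T(\boldsymbol\phi)\le4\tau dT+\min\Big\{6\bar GS\sqrt{TW/\tau},\ \frac{33\bar G^2W}{\rho\tau}\Big\}+M.
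$$

*In particular:*

*(a) With $\tau=(\bar G^2S^2W/(d^2T))^{1/3}$, every sequence of kernels satisfies*

$$
\operatorname{Reg}_T(\boldsymbol\phi)\le10\,(d\,\bar G^2S^2W)^{1/3}\,T^{2/3}+M.
$$

*(b) With $\rho>0$ and $\tau=\bar G\sqrt{W/(\rho dT)}$, every sequence of $\rho$-kernels satisfies*

$$
\operatorname{Reg}_T(\boldsymbol\phi)\le37\,\bar G\sqrt{dTW/\rho}+M.
$$

These bounds contain no window, no inner path variation and no smoothness constant. The inner condition number enters only through $G=O(\kappa_g)$. Part (a) extends the dynamic regret rate $V^{1/3}T^{2/3}$ from convex losses to all Lipschitz DC losses. Taking $V=0$ and returning a uniformly random iterate gives an offline result.

**Corollary 5.4.** *Suppose Assumptions A and C for one objective $F$, and let $0<\varepsilon\le GS/2$. With $O\big(d(GS/\varepsilon)^3\log(dGS/\varepsilon)\big)$ expected queries, UOBO returns a point $\bar\lambda$ such that $\mathbb E\,\Gamma_{F,\phi}(\bar\lambda)\le\varepsilon$ for every decomposition $F=\phi-\psi$ into convex functions.*

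### 5.2 Lower Bounds

Our hard instances have $h=0$. They take the form (1) with $g_t=\frac12\|\beta-\lambda\|^2$ and $f_t=F_t(\beta,\epsilon)$. The first bound combines the arguments of [3] and [8].

**Theorem 5.5.** *Let $G,S,V>0$ and $\rho\ge0$, and put $\underline G:=G\sqrt{d/(d+\log2T)}$. There is a ball $\mathcal X$ of diameter at most $S$ with the following property. Consider any algorithm that makes at most three queries per round in expectation, whatever the answers. For some linear objectives satisfying Assumptions A–C with $\delta=0$, and the known kernels $\phi_t=\frac\rho2\|\cdot\|^2$,*

$$
\operatorname{Reg}_T(\boldsymbol\phi)\ge c\min\Big\{T\underline GS,\ \ \frac{T\underline G^2}\rho,\ \ (d\,\underline G^2S^2V)^{1/3}T^{2/3},\ \ \underline G\sqrt{dTV/\rho}\Big\}.
$$

The first two terms match the trivial bound $TM$. For $V\ge GS$, Theorem 5.3 is therefore optimal in all of $d,T,V,G,S,\rho$, up to logarithms.

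Exact feedback behaves differently, since the informed learner then has regret at most $W$. An *exact local query* returns the value and all derivatives of $F_t$ at a point.

**Theorem 5.6.** *Let $N\ge T\ge2$, $V\ge1$ and $d\ge C\log N$, and let $\mathcal X$ be the unit ball. Consider any randomized algorithm that makes at most $N$ exact local queries in total and is not given the kernels. There are smooth $C$-Lipschitz objectives satisfying Assumption B, and smooth $1$-kernels, such that*

$$
\operatorname{Reg}_T(\boldsymbol\phi)\ge c\min\Big\{T,\ \Big(\frac d{\log N}\Big)^{1/4}\sqrt{TV}\Big\}.
$$

On this class the informed learner has regret $O(V)$, and UOBO has regret $O(\sqrt{dTV\log T})$. Thus polynomially many exact derivatives per round do not improve the rate $\sqrt{TV}$, nor do they remove the polynomial dependence on $d$. For $N=\operatorname{poly}(T)$ and $d=\Theta(\log T)$, the two bounds agree up to a factor $O(\log T)$.

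**Theorem 5.7.** *Let $N\ge T\ge2$ and $d\ge C\log N$, and let $\mathcal X$ be the unit ball. Consider any deterministic algorithm that makes at most $N$ exact local queries and is not given the kernel. There are a smooth $3$-Lipschitz function $F$ and a smooth $1$-kernel $\phi$ such that the regret for $F_t\equiv F$ and $\phi_t\equiv\phi$ is at least $T/6$.*

The smoothness constant of this $F$ is finite but not bounded in advance. The theorem covers OBBO with any deterministic rule for choosing its own divergences, window and step size.

## 6 Conclusions

One randomized algorithm attains sublinear local regret for every valid sequence of Bregman divergences without identifying any of them. It is minimax optimal up to logarithms under noisy two-point feedback. For strongly convex kernels, its dependence on $T$ and $V$ is also optimal under exact feedback.

Several questions remain. Under exact feedback, the exponent of $d$ lies between $1/4$ and $1/2$. The best temperature depends on $V$ and $\rho$. UOBO solves the inner problem accurately, and we have not optimized that cost when inner gradients are noisy. Finally, we do not know whether, with exact oracles, the dependence on $G$ in Corollary 5.4 can be made logarithmic for objectives of bounded range.

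## Appendix A: Notation and Preliminaries

We use two standard concentration bounds. The first follows from the logarithmic Sobolev inequality for strongly log-concave measures; see [5].

**Lemma A.1.** *(i) Let $X$ have density proportional to $e^{-p}$ on a convex set, where $p$ is $s^{-2}$-strongly convex. If $u$ is $L$-Lipschitz, then*

$$
\mathbb P(|u(X)-\mathbb Eu(X)|>r)\le2e^{-r^2/(2L^2s^2)}.
$$

*(ii) If $\xi$ is uniform on the unit sphere of an $n$-dimensional subspace, then $\mathbb P(|\langle\xi,x\rangle|>r\|x\|)\le2e^{-nr^2/2}$ for every $x$.*

For $v\ge0$, write $\operatorname{Ent}(v^2):=\mathbb E[v^2\log v^2]-\mathbb Ev^2\log\mathbb Ev^2$. The next inequality is also standard.

**Lemma A.2.** *Every bounded $v\ge0$ satisfies $\operatorname{Var}(v)\le\operatorname{Ent}(v^2)$.*

*Proof.* Normalize so that $\mathbb Ev^2=1$. Jensen's inequality under the measure with density $v^2$ gives $\mathbb E[v^2\log v^2]\ge-2\log\mathbb Ev\ge1-(\mathbb Ev)^2$. ∎

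The last lemma supplies the kernels for Theorems 5.6 and 5.7.

**Lemma A.3.** *Let $K_1,\dots,K_n$ be compact convex sets whose images under a linear functional $L$ are pairwise disjoint. Let $F$ be smooth on $\mathbb R^d$ and affine on a neighborhood of each $K_j$. Then there is a smooth convex function $\varphi$, affine near each $K_j$, such that $\varphi-F$ and $\varphi+F$ are convex on $\mathcal X$.*

*Proof.* Enlarge each $K_j$ to a compact convex neighborhood $K_j'$ for which the hypotheses still hold. Let $p=\gamma\circ L$, where $\gamma''$ is the distance to $\bigcup_jL(K_j')$. Then $p$ is convex, and it is affine on each $K_j'$.

The compact set $E=\mathcal X\cap\operatorname{supp}\nabla^2F$ misses every $K_j'$. Fix $x_0\in E$. The tangent to $p$ at $x_0$ is strictly below $p$ on each $K_j'$, except on the at most one set with $L(x_0)\in L(K_j')$. Add to this tangent a small affine function that is positive at $x_0$ and negative on the exceptional set. Then add a still smaller positive multiple of $\|\cdot\|^2$. The result is a strongly convex function $q$ with $q(x_0)>p(x_0)$ and $q<p$ on every $K_j'$.

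The function $\max\{p,q\}$ is convex, affine on each $K_j'$, and strongly convex near $x_0$. By compactness, a finite sum of such functions is strongly convex near every point of $E$. After mollification at a small scale, the sum is smooth, convex, affine near each $K_j$, and has a positive definite Hessian on $E$. A large multiple of it is the required $\varphi$. ∎

## Appendix B: Proof of Main Results

### B.1 Upper Bound

**Proof of Lemma 4.1.** A trial with $J=0$ is always accepted. The first such trial has expected index $e$, and $\mathbb EJ=1$. Wald's identity gives the query bound.

Condition on $y_t$ and the past. Let

$$
U:=\frac{F_t(x,\epsilon)-F_t(z,\epsilon)}\tau,\qquad\bar U:=\mathbb E[U\mid x,z]=\frac{F_t(x)-F_t(z)}\tau.
$$

By the Poisson generating function, the pair $(x,z)$ is accepted with probability

$$
a(x,z)=\exp\big(-\tfrac12-\mathbb E[U_1\mid x,z]\big)\ge e^{-1}.
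$$

Put $a^*:=\exp(-\frac12-\bar U)$. This is a product of a function of $x$ and a function of $z$. Hence reweighting $q_{y_t}\otimes q_{y_t}$ by $a^*$ gives $x$ exactly the desired law.

The map $u\mapsto\min\{1,e^{-1/2-u}\}$ is $1$-Lipschitz, so

$$
|a-a^*|\le\mathbb E\big[|U_1-U|\ \big|\ x,z\big]+(a^*-1)_+.
$$

Clipping $U$ changes it by $(|U|-\frac12)_+\le(e^{|U|-1/2}-1)_+$. Applying Jensen's inequality to the second term, we obtain

$$
\mathbb E|a-a^*|\le2\delta/\tau+2\,\mathbb E(e^{|U|-1/2}-1)_+.
$$

For fixed $\epsilon$, $U$ is a $(\sqrt2G/\tau)$-Lipschitz function of $(x,z)$ with mean zero. Lemma A.1(i) gives $\mathbb P(|U|>r)\le2e^{-Br^2}$, where $B=\bar G^2/(4G^2)=8\log(4T)$. Since $r^2\ge\frac14+(r-\frac12)$,

$$
\mathbb E(e^{|U|-1/2}-1)_+\le2\int_{1/2}^\infty e^{r-1/2-Br^2}dr\le\frac{2e^{-B/4}}{B-1}\le\frac1{16T^2}.
$$

Thus $\mathbb E|a-a^*|\le1/(4T^2)$. The two reweighted laws are at total variation distance at most $\mathbb E|a-a^*|/\mathbb Ea\le T^{-2}$. ∎

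**Proof of Lemma 5.1.** Put $\Phi=\phi+h$ and $\psi=\phi-F$. Both are convex, $\Psi=\Phi-\psi$, and

$$
\ell_x(y)=\Phi(x)-\Phi(y)+\langle\nabla\psi(x),y-x\rangle.\tag{7}
$$

We first assume that $\phi$ is Lipschitz. We work on the set of interior points where $\phi$ and $\psi$ are differentiable, which has full measure.

Let $y_1,y_2,\dots$ be dense in $\operatorname{int}\mathcal X$, and fix $n$. Let $P(x)$ be the first maximizer of $\langle\nabla\psi(x),y\rangle-\Phi(y)$ among $y_1,\dots,y_n$. For $0\le\theta<1$, define

$$
\gamma(x):=\ell_x(P(x)),\qquad P_\theta(x):=(1-\theta)x+\theta P(x)\in\mathcal X.
$$

*Step 1: descent.* Bound $\Phi$ above by its chord and $\psi$ below by its tangent at $x$. By (7),

$$
\Psi(P_\theta(x))\le\Psi(x)-\theta\gamma(x).\tag{8}
$$

*Step 2: $P_\theta$ is injective.* Suppose $P_\theta(x)=P_\theta(x')$, and let $p=\nabla\psi(x)$ and $p'=\nabla\psi(x')$. Then

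$$
(1-\theta)\langle p-p',x-x'\rangle+\theta\langle p-p',P(x)-P(x')\rangle=0.
$$

The first inner product equals $\mathcal D_\psi(x,x')+\mathcal D_\psi(x',x)\ge0$. The second is nonnegative too, as we see by adding the two inequalities that express the optimality of $P(x)$ and $P(x')$. Hence $\mathcal D_\psi(x',x)=0$. So the interior point $x'$ minimizes $\psi-\langle p,\cdot\rangle$, which forces $p'=p$. Since $P(x)$ depends only on $\nabla\psi(x)$, we get $P(x)=P(x')$, and therefore $x=x'$.

*Step 3: change of variables.* On each measurable set $\{P=y_i\}$, the map $P_\theta$ is a homothety of ratio $1-\theta$. By Step 2, the images of these sets are disjoint subsets of $\mathcal X$. Together with (8), this gives

$$
\int_{\mathcal X}k^2e^{-\Psi/\tau}dx\ \ge\ (1-\theta)^d\int_{\mathcal X}k(P_\theta(x))^2\,e^{-\Psi(x)/\tau+\theta\gamma(x)/\tau}\,dx.
$$

Equality holds at $\theta=0$, so the derivative of the right side there is nonpositive. We may differentiate under the integral because $\gamma$ is bounded and $k\in C^1$. This yields

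$$
\int k^2\gamma\,d\pi\le\tau d\int k^2d\pi+2\tau\int|k|\,\|\nabla k\|\,\|P(x)-x\|\,d\pi.\tag{9}
$$

*Step 4: limits.* As $n\to\infty$, $\gamma$ increases to $\Gamma$. The function $\ell_x$ is $\rho$-strongly concave and vanishes at $x$. Evaluating it at the midpoint of $x$ and $P(x)$ gives

$$
\Gamma(x)\ge\tfrac12\gamma(x)+\tfrac\rho8\|P(x)-x\|^2.
$$

Hence $\limsup_n\|P(x)-x\|\le R(x)$. Bounded convergence and the reverse Fatou lemma turn (9) into (6).

For general $\phi$, exhaust $\operatorname{int}\mathcal X$ by increasing convex bodies $\mathcal X_j\subset\operatorname{int}\mathcal X$. On each of them $\phi$ is Lipschitz. So (6) holds on $\mathcal X_j$ for the measure $e^{-\Psi/\tau}dx$ and the gap $\Gamma_j$ computed over $\mathcal X_j$. Since $\Gamma_j\uparrow\Gamma$, monotone convergence completes the proof. ∎

**Proof of Lemma 5.2.** The density $\pi$ is bounded above and below on $\mathcal X$, so $v:=\sqrt{d\mu/d\pi}$ is bounded. Let $X\sim\pi$ and $Y=X+sZ$, where $Z$ is an independent standard Gaussian vector. The law of $X$ given $Y=y$ is proportional to $e^{-F/\tau}q_y$. Thus the exact step is a Markov kernel that preserves $\pi$, and $d\mu'/d\pi\le\sup v^2$.

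Let $\mu^Y$ and $\pi^Y$ be the convolutions of $\mu$ and $\pi$ with $N(0,s^2I)$. The free energy equals $\tau\operatorname{KL}(\cdot\,\|\,\pi)$ plus a constant. Data processing, the chain rule and Lemma A.2 give

$$
\frac\Delta\tau\ge\operatorname{KL}(\mu\|\pi)-\operatorname{KL}(\mu^Y\|\pi^Y)=\mathbb E\operatorname{Ent}(v(X)^2\mid Y)\ge\mathbb E\operatorname{Var}(v(X)\mid Y)=:\mathcal E.\tag{10}
$$

We now replace $v$ by a smooth function. Define

$$
\bar v(y):=\mathbb E[v(X)\mid Y=y],\qquad k(x):=\mathbb E\,\bar v(x+sZ).
$$

Then $k$ is smooth and nonnegative, and $\int k^2d\pi\le1$ by Jensen's inequality. For fixed $x$, let $D=\bar v(x+sZ)-v(x)$. Then $\mathbb ED=k(x)-v(x)$ and $\mathbb E[DZ]=s\nabla k(x)$. The variables $1,Z_1,\dots,Z_d$ are orthonormal, so Bessel's inequality, integrated over $x\sim\pi$, gives

$$
\int(k-v)^2d\pi+s^2\int\|\nabla k\|^2d\pi\le\mathcal E.\tag{11}
$$

Let $A:=\int k^2\Gamma\,d\pi$. Since $k,v\ge0$, we also have $\int(k-v)^2d\pi\le2$. From $v^2\le2k^2+2(k-v)^2$ and (3),

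$$
\int\Gamma\,d\mu\le2A+2M\min\{\mathcal E,2\}.\tag{12}
$$

Recall that $\tau/s=\bar G\ge6G$. Lemma 5.1 with $R\le S$, the Cauchy–Schwarz inequality and (11) give $A\le\tau d+2\bar GS\sqrt{\mathcal E}$. Using $M\le2GS$ and $\min\{\mathcal E,2\}\le\sqrt{2\mathcal E}$ in (12), we get

$$
\int\Gamma\,d\mu\le2\tau d+6\bar GS\sqrt{\mathcal E}.
$$

If $\rho>0$, the bound $R\le2\sqrt{\Gamma/\rho}$ gives instead

$$
A\le\tau d+4\bar G\sqrt{A\mathcal E/\rho}\le\tau d+A/2+8\bar G^2\mathcal E/\rho.
$$

So $A\le2\tau d+16\bar G^2\mathcal E/\rho$. Using $M\le2G^2/\rho$ in (12), we get

$$
\int\Gamma\,d\mu\le4\tau d+33\bar G^2\mathcal E/\rho.
$$

The lemma now follows from (10). ∎

**Proof of Theorem 5.3.** First let every round perform the exact step. Let $\mu_t$ be the law of $\lambda_t$, let $\mathcal F_t$ be the free energy for $\Psi_t$, and put $\Delta_t=\mathcal F_t(\mu_t)-\mathcal F_t(\mu_{t+1})$. Then

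$$
\sum_{t=1}^T\Delta_t=\mathcal F_1(\mu_1)-\mathcal F_T(\mu_{T+1})+\sum_{t=2}^T\int(F_t-F_{t-1})\,d\mu_t.
$$

The uniform density $\mu_1$ minimizes $\int\mu\log\mu$. Therefore

$$
\sum_t\Delta_t\le\max\Psi_1-\min\Psi_T+V\le W.
$$

Apply Lemma 5.2 in round $t$ with the kernel $\phi_t$, and sum using $\sum_t\sqrt{\Delta_t}\le\sqrt{TW}$. This gives the claimed bound without the term $M$.

By Lemma 4.1, UOBO can be coupled with the exact chain so that the two trajectories differ with probability at most $1/T$. By (3), this adds at most $M$ to the regret. Parts (a) and (b) follow by substitution. ∎

### B.2 Lower Bounds

In the first two proofs we draw the instance at random, independently of the learner. Some fixed instance is then at least as hard as the average.

**Proof of Theorem 5.5.** Let $\sigma=c_0\underline G/\sqrt d$ and $Z\sim N(0,\sigma^2I)$. For a small absolute constant $c_0$, Lemma A.1(i) gives $\mathbb P(\|Z\|>G/2)\le1/(100T)$. For $0<b\le\sigma\sqrt d/5$, to be chosen below, put

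$$
r=\min\{S/2,\ b/\rho\},\qquad n=\lfloor\sigma^2d^2/(24b^2)\rfloor\ge1.
$$

Let $\mathcal X$ be the ball of radius $r$ about the origin. For each block of $n$ rounds, draw a fresh uniform $\omega\in\{\pm1\}^d$ and set

$$
\theta=b\omega/\sqrt d,\qquad F_t(x,Z)=\big\langle\theta+Z\mathbf 1_{\{\|Z\|\le G/2\}},\,x\big\rangle.
$$

These samples are $G$-Lipschitz, and $F_t(x)=\langle\theta,x\rangle$.

Suppose first that $Z$ is not truncated. A query reveals at most the projection $\Pi(\theta+Z)$ onto a subspace of dimension two. The relative entropy between the answers under $\omega$ and under $\omega$ with coordinate $i$ flipped is $2b^2\|\Pi e_i\|^2/(d\sigma^2)$. Summing over $i$ and over the queries of a block, the chain rule gives a total of at most $12nb^2/(d\sigma^2)\le d/2$.

By Pinsker's inequality, the corresponding total variation distances average at most $1/2$ over $i$. Hence the history $\mathcal H_t$ before round $t$ satisfies

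$$
\sum_i\mathbb E\big(\mathbb E[\omega_i\mid\mathcal H_t]\big)^2\le\sum_i\mathbb E\big|\mathbb E[\omega_i\mid\mathcal H_t]\big|\le d/2.
$$

It follows that $\mathbb E\langle\theta,\lambda_t\rangle\ge-rb/\sqrt2$. Truncation alters the game with probability at most $3/100$. In the actual game, therefore,

$$
\mathbb E[\langle\theta,\lambda_t\rangle+rb]\ge rb/5.
$$

In (2), take $y$ one twentieth of the way from $\lambda_t$ to $-r\theta/b$. Since $\rho r\le b$,

$$
\mathbb E\,\Gamma_{F_t,\phi_t}(\lambda_t)\ge\frac{rb}{100}-\frac{\rho r^2}{200}\ge\frac{rb}{200}.
$$

The variation is at most $2rbT/n\le96rb^3T/(\sigma^2d^2)$. Choose the largest allowed $b$ for which this is at most $V$. If $b=\sigma\sqrt d/5$, then $Trb$ has the order of the smaller of the first two terms in the theorem. Otherwise $rb^3$ has order $d\underline G^2V/T$. In that case $Trb$ has the order of the third term when $r=S/2$, and of the fourth when $r=b/\rho$. ∎

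**Proof of Theorem 5.6.** The objective is a bowl with a hidden downhill direction, a device related to [19]. A learner who stays far from the bottom pays in most rounds. A learner who stays near the bottom pays when a small ripple opens a straight descending path into the hidden region.

*Construction.* Let $\eta=C_1\sqrt{\log N/d}$, with $C_1$ a large constant. Our assumption on $d$ ensures $\eta\le1/4$. Let $0<r\le1/10$ and $a=\eta r$. Draw a uniform unit vector $\xi\perp e_1$, and put

$$
w(x)=\langle\xi,x\rangle,\qquad b(x)=\sqrt{\|x\|^2+r^2},\qquad m(x)=\chi\big(w(x)-\eta b(x)\big).
$$

Here $\chi$ is smooth and convex, vanishes on $(-\infty,0]$, and satisfies $0\le\chi'\le1$ and $|\chi(v)-v_+|\le a$. Fix a smooth function $\zeta$ of period $40$ with $\zeta'=-1$ on $[-10,10]$. For $\vartheta\in[0,40)$, define

$$
F^\circ=\frac b4-m,\qquad F^\vartheta(x)=F^\circ(x)+a\,\zeta\Big(\frac{x_1-m(x)}a-\vartheta\Big).
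$$

These functions are smooth and $C$-Lipschitz, and $|F^\vartheta-F^\circ|\le Ca$. Call $x$ *ordinary* if $|w(x)|\le\eta\|x\|/2$. Near an ordinary point, $m$ vanishes identically.

*A kernel for $F^\circ$.* The map $(B,w)\mapsto B+\chi(w-B)$ is convex and nondecreasing in $B$. Hence $\eta b+m$ is convex, and

$$
\phi^\circ=(\tfrac14+\eta)b+\tfrac12\|\cdot\|^2
$$

is a $1$-kernel for $F^\circ$. Let $x$ be ordinary with $\|x\|\ge2r$, and let $y=x-rx/\|x\|$. The radial slope of $b$ between $y$ and $x$ lies in $[0.7,1]$, so

$$
\Gamma_{F^\circ,\phi^\circ}(x)\ge\tfrac14\big(b(x)-b(y)\big)-\eta\mathcal D_b(y,x)-\tfrac12r^2\ge\frac{0.7r-0.3r}4-\frac{r^2}2\ge\frac r{20}.\tag{13}
$$

*A kernel for $F^\vartheta$.* Let $u=\alpha e_1+(\alpha+\eta)\xi$, with $\alpha>0$ chosen so that $\|u\|=1$. Then $\alpha\ge1/2$. For $j\in\mathbb Z$, define the compact convex set

$$
K_j=\big\{x+\theta u:\ \|x\|\le2r,\ \ |w(x)|\le a,\ \ |x_1/a-\vartheta-40j|\le2,\ \ 0\le\theta\le\tfrac14\big\}.
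$$

Only finitely many $K_j$ are nonempty. At $p=x+\theta u\in K_j$ we have $|b(p)-\theta|\le3r$. This gives, in turn,

$$
|w(p)-\eta b(p)-\alpha\theta|\le4a,\qquad|m(p)-\alpha\theta|\le5a,\qquad|p_1-m(p)-x_1|\le5a.
$$

So the argument of $\zeta$ is within $7$ of $40j$. Consequently $F^\vartheta-b/4$ equals $-p_1$ plus a constant near $K_j$.

The functional $L(p)=p_1-\frac\alpha{\alpha+\eta}w(p)$ vanishes at $u$. On $K_j$ it lies within $3a$ of $a(\vartheta+40j)$, so the sets $L(K_j)$ are disjoint. Apply Lemma A.3 to $F^\vartheta-b/4$ to obtain $\varphi$; if all $K_j$ are empty, take a large quadratic. Then

$$
\phi^\vartheta=\varphi+b/4+\tfrac12\|\cdot\|^2
$$

is a $1$-kernel for $F^\vartheta$. Let $x$ be ordinary with $\|x\|\le2r$, and suppose $x_1/a-\vartheta$ is within $2$ of $40\mathbb Z$. Then $x$ and $y=x+u/4$ lie in the same $K_j$, so

$$
\Gamma_{F^\vartheta,\phi^\vartheta}(x)\ge\frac\alpha4-\frac{b(y)-b(x)}4-\frac1{32}\ge\frac1{32}.\tag{14}
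$$

*The sequence.* In each round, independently with probability $r$, use $(F^\vartheta,\phi^\vartheta)$ with a fresh uniform $\vartheta$. Otherwise use $(F^\circ,\phi^\circ)$. After $\lceil2rT\rceil$ ripples, use only $(F^\circ,\phi^\circ)$. The variation is at most $C\eta r(rT+1)$. Since $V\ge1$, this is at most $V$ for

$$
r=c\min\{1,\sqrt{V/(\eta T)}\}.
$$

*The regret.* Run the algorithm in the auxiliary game where $m$ is replaced by $0$. This game does not involve $\xi$. Credit round $t$ as follows:

- with $r/20$ if $\|\lambda_t\|\ge2r$ and there is no ripple;
- with $1/32$ if $\|\lambda_t\|<2r$ and there is a ripple whose phase satisfies the condition of (14).

While ripples remain available, the conditional expected credit is at least $r/320$ for every choice of $\lambda_t$. By Markov's inequality, they remain available in any given round with probability at least $1/2$. So the expected total credit is at least $rT/640$.

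Now condition on the entire auxiliary game. By Lemma A.1(ii) and the choice of $C_1$, its at most $2N$ queried or played points are all ordinary with probability at least $1/2$. On that event the true game has the same transcript, and (13) and (14) show that each gap is at least the corresponding credit. The regret is therefore at least $rT/1280$, which is the claimed bound. ∎

**Proof of Theorem 5.7.** We use a resisting oracle, as in [17, 19]. Let $\nu(x)=x/\|x\|$, with $\nu(0)=e_1$. Answer each query at $x$ as if the objective were $y\mapsto\langle\nu(x),y-x\rangle$. Let $x_1,\dots,x_n$, with $n\le2N$, be the distinct queried or played points, and write $\nu_i=\nu(x_i)$.

Since $d\ge C\log N$, Lemma A.1(ii) and a union bound provide the following vectors:

- a unit vector $\xi$ such that the numbers $\langle\xi,x_i\rangle$ are distinct and $|\langle\xi,\nu_i\rangle|\le0.01$ for all $i$;
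- unit vectors $w_i\perp\xi$, each having inner product at most $0.01$ in absolute value with every other $w_j$, every $\nu_j$, and every normalized difference of two of the points.

Let $u_i=w_i-\nu_i+\langle\xi,\nu_i\rangle\xi$. Then $u_i\perp\xi$, $\|u_i\|^2\le2.02$ and $-1.01\le\langle\nu_i,u_i\rangle\le-0.98$. The segments

$$
K_i=\{x_i+\theta u_i:0\le\theta\le\tfrac14\}
$$

have distinct images under $\langle\xi,\cdot\rangle$. If $x_i\in\mathcal X$, then $K_i\subset\mathcal X$, because

$$
\|x_i+\theta u_i\|^2\le\|x_i\|^2-1.96\,\theta\|x_i\|+2.02\,\theta^2\le1.
$$

Define $F(y)=\langle\nu_i,y-x_i\rangle$ near $K_i$. To bound its Lipschitz constant, take $i\ne j$ and $z=(x_i+\theta u_i)-(x_j+\theta'u_j)$. Then

$$
2\|z\|\ge\langle w_i-w_j,z\rangle\ge0.97(\theta+\theta')-0.02\|x_i-x_j\|.
$$

Also $\|x_i-x_j\|\le\|z\|+1.5(\theta+\theta')$. Together these give $\theta+\theta'\le2.2\|z\|$. The values of $F$ at the two points therefore differ by at most $1.01(\theta+\theta')\le2.3\|z\|$.

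Hence $F$ is $3$-Lipschitz on the union of sufficiently thin neighborhoods of the segments. Extend it to a $3$-Lipschitz function on $\mathbb R^d$, and apply a symmetric mollifier of smaller radius. The resulting $F$ is smooth and unchanged near each $K_i$, so it is consistent with all answers.

Take $\varphi$ from Lemma A.3 and let $\phi=\varphi+\frac12\|\cdot\|^2$. At each played point $x_i$, the choice $y=x_i+u_i/4$ gives

$$
\Gamma_{F,\phi}(x_i)\ge\frac{0.98}4-\frac{2.02}{32}>\frac16.\qquad∎
$$

## Appendix C: Bilevel Local Regret Comparison

In the table, $V\ge1$, and the constants $G$, $S$ and any positive $\rho$ are suppressed. Lower bounds are shown in the range where they are below $T$. The window length is $w$, the inner path variation is $H_{2,T}$, and $E_T$ collects the path and derivative variations of [27]. The first three rows use their own squared-gradient measures, assume smoothness and have different oracle costs, so their rates are not directly comparable with ours.

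| Result | Divergences covered | Feedback | Regret |
|---|---|---|---|
| OBBO, SOBBO [6] | the supplied sequence | hypergradients | $O(T/w+V+H_{2,T})$, windowed |
| SOGD [27] | Euclidean | noisy derivatives, single loop | $O(T^{1/3}V+T^{2/3}E_T)$ |
| AOBO [16] | Euclidean | exact derivatives | $O(V)$ |
| Theorems 5.3(a), 5.5 | **all, unknown** | noisy two-point values | $\widetilde\Theta((dV)^{1/3}T^{2/3})$ |
| Theorems 5.3(b), 5.5 | **all strongly convex, unknown** | noisy two-point values | $\widetilde\Theta(\sqrt{dTV})$ |
| Theorems 5.3(b), 5.6 | **all strongly convex, unknown** | exact local queries | $\widetilde\Omega(d^{1/4}\sqrt{TV})$ and $\widetilde O(\sqrt{dTV})$ |
| Theorem 5.7 | one fixed, unknown | exact local queries, deterministic learner | $\Omega(T)$ |
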